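\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rmax}{R^E_{\max}}
\newcommand{\Omni}{\textsc{OmniTeacher}}

\title{A Short Convergence Proof for Interactive Teaching\\
in Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamalaruban, Devidze, Cevher and Singla showed that an omniscient teacher with
rich enough demonstrations brings a sequential maximum causal entropy learner
within $\epsilon$ of the teacher's expected reward in
$\mathcal{O}(\log\frac1\epsilon)$ rounds. We give a short, self-contained proof
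of this theorem. The original argument tracks a reward error through the value
function, then the policy, then the occupancy measure. We replace these three
estimates by one computation, the mean log-likelihood ratio of a randomly
stopped episode. It gives the best possible Lipschitz constant for the learner's
expected reward, and it allows demonstration errors of order $\epsilon$ where
the original theorem allows order $\epsilon^4$.
\end{abstract}

\section{Introduction}

In inverse reinforcement learning (IRL), a learner fits a reward function to
demonstrations and then acts on the fitted reward. If the learner updates after
every demonstration, a teacher can watch its progress and choose what to show
next. \citet{kdcs} studied this interaction for a maximum causal entropy (MCE)
learner \citep{ziebart}. Their main result (their Theorem~1) is that a greedy
teacher, \Omni, needs only $\mathcal{O}(\log\frac1\epsilon)$ demonstrations to
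reach accuracy $\epsilon$.

Most of the work in their proof goes into showing that nearby reward parameters
give policies of nearly equal performance. They first bound the change in the
soft $Q$-function by a Bellman recursion. They turn this into a bound on the two
policies at each state, using the log-sum and Pinsker inequalities. Finally they
pass from policies to occupancy measures by a lemma of \citet{sun}. Standard
tools can shorten each of these stages (see Section~\ref{sec:related}). In this
paper we show that the stages can be skipped.

\subsection{Overview of Our Approach}

Take two rewards $R,R'$, with soft Bellman policies $\pi,\pi'$ and occupancy
measures $\rho,\rho'$. We read the quantity
$\ip{\rho-\rho'}{\log(\pi/\pi')}$ in two ways:
\begin{itemize}
\item The value functions inside $\log(\pi/\pi')$ telescope and cancel, leaving
only $R-R'$. We never have to estimate them.
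\item Summed along an episode, $\log(\pi/\pi')$ is the episode's log-likelihood
ratio. The difference of its two means controls the distance between the two
episode laws.
\end{itemize}
Together these give
\[
(1-\gamma)\norm{\rho-\rho'}_1^2
\;\le\;\ip{\rho-\rho'}{\log(\pi/\pi')}
\;=\;\ip{\rho-\rho'}{R-R'}
\;\le\;\norm{\rho-\rho'}_1\norm{R-R'}_\infty ,
\]
and we cancel one factor of $\norm{\rho-\rho'}_1$ (Lemma~\ref{lem:policy}).
Convergence of the parameter follows from the triangle inequality
(Lemma~\ref{lem:param}). Theorem~\ref{thm:main} combines the two. The proof
quotes no result about MDPs or information divergences. Its ingredients have
precedents, which we credit in Section~\ref{sec:related}.

\section{Problem Setup}

The model in this section and the next is that of \citet{kdcs}.

\subsection{Environment}

Fix an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$,
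transition probabilities $P(s'\mid s,a)$, discount $\gamma\in[0,1)$, initial
distribution $P_0$ and reward $R^E$. Let $\Rmax:=\norm{R^E}_\infty>0$. The
teacher follows an optimal policy $\pi^E$. A \emph{demonstration}
$\xi=(s_\tau,a_\tau)_{\tau\ge0}$ is a trajectory that $\pi^E$ can generate from
a state $s_0$ with $P_0(s_0)>0$. The learner, who does not know $R^E$, receives
one demonstration per round.

\subsection{Occupancy Measure and Expected Reward}

Let $(S_\tau,A_\tau)_{\tau\ge0}$ be the trajectory of a policy $\pi$ started
from $P_0$. The occupancy measure $\rho^\pi$ is the probability distribution on
$\mathcal S\times\mathcal A$ such that, for every function $f$,
\begin{equation}\label{eq:occ}
\ip{\rho^\pi}{f}:=\sum_{s,a}\rho^\pi(s,a)f(s,a)
=(1-\gamma)\sum_{\tau\ge0}\gamma^\tau\,\E_\pi f(S_\tau,A_\tau).
\end{equation}
We write $\rho^{\pi,s}$ when the trajectory starts at $s$, and $\rho^\xi$ when
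it is the fixed sequence $\xi$. The expected reward of $\pi$ is
$\nu^\pi:=\ip{\rho^\pi}{R^E}/(1-\gamma)$.

\subsection{Teaching Objective}

Given $\epsilon>0$, the teacher wants the learner's final policy $\pi^L$ to
satisfy $\abs{\nu^{\pi^E}-\nu^{\pi^L}}\le\epsilon$ after as few rounds as
possible.

\section{Omniscient Teaching Setting}

\subsection{Learner Model}

\paragraph{Parametric reward function.}
The learner's reward $R_\lambda$ depends differentiably, and possibly
non-linearly, on $\lambda\in\mathbb R^d$. For $m>0$, it is called
\emph{$m$-smooth} if
$\norm{R_\lambda-R_{\lambda'}}_\infty\le m\norm{\lambda-\lambda'}$ for all
$\lambda,\lambda'$. Norms without a subscript are Euclidean.

\paragraph{Soft Bellman policies.}
The parameter $\lambda$ determines a strictly positive policy $\pi_\lambda$
through
\begin{equation}\label{eq:soft}
\log\pi_\lambda(a\mid s)
=\underbrace{R_\lambda(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V_\lambda(s')}_{Q_\lambda(s,a)}
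-V_\lambda(s),
\qquad V_\lambda(s)=\log\sum_a e^{Q_\lambda(s,a)} .
\end{equation}

\paragraph{Gradient update.}
In round $t$, a demonstration $\xi$ starting at $s_0$ produces the gradient
\[
g_t(\xi):=\sum_{s,a}\bigl(\rho^{\pi_{\lambda_t},s_0}(s,a)-\rho^\xi(s,a)\bigr)
\nabla_\lambda R_\lambda(s,a)\big|_{\lambda=\lambda_t}.
\]
On receiving $\xi_t$, the learner sets
$\lambda_{t+1}=\Pi_\Omega[\lambda_t-\eta_tg_t(\xi_t)]$. Here $\eta_t>0$, and
$\Pi_\Omega$ is the projection onto $\Omega=\{\lambda:\norm\lambda\le z\}$.
After $T$ rounds it outputs $\pi^L=\pi_{\lambda_{T+1}}$.

\subsection{Omniscient Teacher}

\Omni\ holds a target $\lambda^*\in\Omega$ and picks $\xi_t$ to minimize
$\norm{\lambda_t-\eta_tg_t(\xi)-\lambda^*}$. It is
\emph{$\Delta_{\max}$-rich} if in every round some demonstration $\xi$ (for
instance the chosen one) satisfies
\begin{equation}\label{eq:rich}
g_t(\xi)=\beta_t(\lambda_t-\lambda^*)-\delta_t,
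\qquad 0\le\beta_t\le1/\eta_t,\qquad \norm{\delta_t}\le\Delta_{\max}.
\end{equation}
Put $\beta:=\min_t\eta_t\beta_t$ and $\eta_{\max}:=\max_t\eta_t$. As in the
original analysis, $\beta$ is a positive constant. We also write
\[
D:=\norm{\lambda_1-\lambda^*},\qquad
\kappa:=\sup_t\eta_t\norm{\delta_t}\le\eta_{\max}\Delta_{\max},\qquad
L:=\frac{m\Rmax}{(1-\gamma)^2}.
\]

\section{Omniscient Teaching Setting: Analysis}

The two lemmas below are proved in Appendix~\ref{app:proofs}.

\subsection{Convergence to Hyperparameter $\lambda^*$}

Each round shrinks the distance to the target by a factor $1-\beta$ and adds at
most $\kappa$.

\begin{lemma}\label{lem:param}
If \Omni\ is $\Delta_{\max}$-rich, then
$\norm{\lambda_{T+1}-\lambda^*}\le(1-\beta)^TD+\kappa/\beta$ for every $T$.
\end{lemma}

\subsection{Convergence to Policy $\pi_{\lambda^*}$}

The next lemma passes from parameters directly to performance.

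\begin{lemma}\label{lem:policy}
For all $\lambda,\lambda'\in\mathbb R^d$,
\[
\norm{\rho^{\pi_\lambda}-\rho^{\pi_{\lambda'}}}_1
\le\frac{\norm{R_\lambda-R_{\lambda'}}_\infty}{1-\gamma}.
\]
In particular, if $R_\lambda$ is $m$-smooth, then
$\abs{\nu^{\pi_\lambda}-\nu^{\pi_{\lambda'}}}\le L\norm{\lambda-\lambda'}$.
\end{lemma}

Both constants are best possible for every $\gamma$
(Appendix~\ref{app:examples}). The corresponding bound of \citet{kdcs} is
$\Rmax\sqrt{8m\norm{\lambda-\lambda'}/(1-\gamma)^5}$.

\subsection{Convergence to Policy $\pi^E$}

The learner is \emph{$\frac\epsilon2$-learnable} if some $\lambda^*\in\Omega$
satisfies $\abs{\nu^{\pi_{\lambda^*}}-\nu^{\pi^E}}\le\frac\epsilon2$. Case (b)
of the following result is the theorem of \citet{kdcs}. Case (a) strengthens it.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$ and let $R_\lambda$ be $m$-smooth. Suppose that \Omni\ is
$\Delta_{\max}$-rich and that its target $\lambda^*\in\Omega$ satisfies
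$\abs{\nu^{\pi_{\lambda^*}}-\nu^{\pi^E}}\le\frac\epsilon2$. Assume one of the
following:
\begin{itemize}
\item[(a)] $\kappa\le\beta\epsilon/(4L)$, which holds whenever
$\Delta_{\max}\le\beta\epsilon/(4L\eta_{\max})$.
\item[(b)] $\displaystyle
\Delta_{\max}=\frac{\epsilon'^2\beta^2}{4\eta_{\max}[4(1-\beta)z+1]}$ with
$\displaystyle\epsilon'=\frac{(1-\gamma)^5\epsilon^2}{32m(\Rmax)^2}$, and
$\kappa\le1$ (automatic if $\epsilon'\le2$).
\end{itemize}
Then $\abs{\nu^{\pi^E}-\nu^{\pi^L}}\le\epsilon$ for every $T$ with
$(1-\beta)^TD\le\epsilon/(4L)$. In particular, any
$T\ge\beta^{-1}\log(4LD/\epsilon)$ works, so
$\mathcal O(\log\frac1\epsilon)$ demonstrations suffice.
\end{theorem}

\begin{proof}
In case (a), Lemmas~\ref{lem:param} and~\ref{lem:policy} give
\[
\abs{\nu^{\pi^E}-\nu^{\pi^L}}
\le\frac\epsilon2+L\Bigl((1-\beta)^TD+\frac\kappa\beta\Bigr)
\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4 .
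\]
In case (b), we may assume $\epsilon<2\Rmax/(1-\gamma)$, since otherwise every
policy meets the objective. Then
$L\epsilon'=(1-\gamma)^3\epsilon^2/(32\Rmax)\le\epsilon/16$. Also
$\kappa\le\eta_{\max}\Delta_{\max}\le(\beta\epsilon'/2)^2$. Hence
$\kappa\le\sqrt\kappa\le\beta\epsilon'/2\le\beta\epsilon/(32L)$, and case (a)
applies.
\end{proof}

\paragraph{Comparison with the original statement.}
The condition $\kappa\le1$ is not printed in the original theorem, but nothing
is lost by stating it. It holds for all small $\epsilon$, so the asymptotic
claim follows exactly as printed. It can be omitted for every $\epsilon$ when
$m\ge1/16$, because $\epsilon<2\Rmax/(1-\gamma)$ gives $\epsilon'<1/(8m)\le2$.
In the remaining range the original proof uses it too: step (iv) in the proof of
their Lemma~1 bounds $\eta_t^2\norm{\delta_t}^2$ by $\eta_t\norm{\delta_t}$.
Appendix~\ref{app:examples} shows that the conclusion can fail there without it.

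Our number of rounds is also no larger. The original proof runs until
$(1-\beta)^TD\le\epsilon'/2$, and we have just seen that
$\epsilon'/2\le\epsilon/(32L)$ whenever the objective is not trivial.

\section{Related Work}\label{sec:related}

\paragraph{Algorithmic teaching.}
The model, the algorithm, the theorem and its division into a parameter lemma and
a policy lemma are due to \citet{kdcs}. They build on the iterative machine
teaching of \citet{liu}. Our Lemma~\ref{lem:param} is their contraction
argument, without squaring the norm. \citet{yengera} obtain a logarithmic rate
for a different teacher, and assume the passage from parameters to performance
as a hypothesis. We know of no later proof of the theorem treated here.

\paragraph{Perturbation of soft Bellman policies.}
The usual way to compare two soft Bellman policies is to combine contraction of
the soft Bellman operator with a perturbation bound for the softmax; see, e.g.,
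\citet[Lemma~B.2]{li}. A simulation lemma then compares expected rewards. This
is the shortest form of the original route that we know. It still needs three
separate estimates, and it gives a factor $(1-\gamma)^{-3}$, which also appears
in the recent dual smoothness bound of \citet{lu}. Our proof of
Lemma~\ref{lem:policy} uses none of the three and gives $(1-\gamma)^{-2}$.

\paragraph{Entropy and occupancy measures.}
The ideas closest to our proof come from this line of work. The cancellation in
Eq.~\eqref{eq:cancel} is the invariance behind potential-based shaping
\citep{ng}. It is also a symmetrized form of the soft suboptimality identity of
\citet[Lemma~26]{mei}, which \citet{sk26} use at the level of finite-horizon
trajectory laws. The inequality
$(1-\gamma)\norm{\rho-\rho'}_1^2\le\ip{\rho-\rho'}{\log(\pi/\pi')}$ expresses
strong concavity of the causal entropy. A finite-horizon version is proved by
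\citet[Proposition~4.3]{moreno}. The discounted version follows from Pinsker's
inequality and \citet[Lemma~A.1]{moulin}, which is proved by the chain rule,
convexity and data processing for relative entropy.

That strong concavity makes a maximizer Lipschitz is classical
\citep{nesterov}. \citet{sk24} use this duality in IRL, assuming a lower bound
on state occupancies. Reading the discount as a random stopping time is standard
\citep{puterman}, as is Eq.~\eqref{eq:pinsker}, the symmetrized Pinsker
inequality. Thus Lemma~\ref{lem:policy} could also be assembled from known
results. Our contribution is its direct derivation from Eq.~\eqref{eq:soft},
with no variational problem or calculus of entropies, and the resulting proof of
the teaching theorem.

\section{Conclusions}

The guarantee for \Omni\ follows from a triangle inequality for the parameter
and one likelihood-ratio computation for the policy. The argument also raises
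the tolerated demonstration error from order $(1-\gamma)^{10}\epsilon^4$ to
order $(1-\gamma)^2\epsilon$. Richness remains a hypothesis, and it would be
useful to find natural conditions on the MDP that imply this weaker form of it.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:param}}

\begin{proof}
Projection onto $\Omega$ does not increase the distance to
$\lambda^*\in\Omega$, and the greedy choice $\xi_t$ does at least as well as the
demonstration in Eq.~\eqref{eq:rich}. Therefore
\[
\norm{\lambda_{t+1}-\lambda^*}
\le\norm{(1-\eta_t\beta_t)(\lambda_t-\lambda^*)+\eta_t\delta_t}
\le(1-\beta)\norm{\lambda_t-\lambda^*}+\kappa .
\]
Iterate, and use $\sum_{j\ge0}(1-\beta)^j=1/\beta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:policy}}

\begin{proof}
Write $\rho,\rho'$ for the two occupancy measures, and put
$\ell=\log(\pi_\lambda/\pi_{\lambda'})$, $u=R_\lambda-R_{\lambda'}$ and
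$v=V_\lambda-V_{\lambda'}$. By Eq.~\eqref{eq:soft}, under either policy,
\[
\sum_{\tau\ge0}\gamma^\tau\,\E\,(\ell-u)(S_\tau,A_\tau)
=\sum_{\tau\ge0}\gamma^\tau\,\E\bigl[\gamma v(S_{\tau+1})-v(S_\tau)\bigr]
=-\E\,v(S_0).
\]
The right side is the same for both policies, so Eq.~\eqref{eq:occ} gives
\begin{equation}\label{eq:cancel}
\ip{\rho-\rho'}{\ell}=\ip{\rho-\rho'}{u}.
\end{equation}

Now stop the trajectory at an independent time $N$ with
$\mathbb P(N\ge\tau)=\gamma^\tau$ for $\tau=0,1,\dots$. Let $p,p'$ be the laws
of the episode $(S_0,A_0,\dots,S_N,A_N)$ under the two policies. Sums involving
them run over their common countable support. By Eq.~\eqref{eq:occ}, the last
pair $(S_N,A_N)$ has law $\rho$ under $p$ and law $\rho'$ under $p'$, so
$\norm{\rho-\rho'}_1\le\norm{p-p'}_1$. In the ratio $p/p'$ the initial,
transition and stopping probabilities cancel, leaving
$\log(p/p')=\sum_{\tau\le N}\ell(S_\tau,A_\tau)$. This is integrable, since
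$\ell$ is bounded and $\E N<\infty$. Its mean under either law is
$\sum_\tau\gamma^\tau\E\,\ell(S_\tau,A_\tau)$, so
\begin{equation}\label{eq:episode}
\sum(p-p')\log\frac p{p'}=\frac{\ip{\rho-\rho'}{\ell}}{1-\gamma}.
\end{equation}

For $x,y>0$ we have $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$, because the average of
the convex function $1/t$ between $x$ and $y$ is at least its value at the
midpoint. Since $\sum(p+p')/2=1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:pinsker}
\norm{p-p'}_1^2\le\sum\frac{2(p-p')^2}{p+p'}\le\sum(p-p')\log\frac p{p'} .
\end{equation}

By Eqs.~\eqref{eq:cancel}--\eqref{eq:pinsker},
\[
(1-\gamma)\norm{\rho-\rho'}_1^2\le\ip{\rho-\rho'}{u}
\le\norm{\rho-\rho'}_1\norm u_\infty ,
\]
which proves the first claim. The second follows from
$\abs{\nu^{\pi_\lambda}-\nu^{\pi_{\lambda'}}}
\le\Rmax\norm{\rho-\rho'}_1/(1-\gamma)$.
\end{proof}

\section{Two Examples with Linear Reward Functions}\label{app:examples}

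These examples are not used in the proof of Theorem~\ref{thm:main}.

\paragraph{The constants in Lemma~\ref{lem:policy} are best possible.}
There are two actions $\sigma=\pm1$. From the initial state $s_0$, action
$\sigma$ leads to an absorbing state $s_\sigma$. Let
$\phi(s_0,\sigma)=\phi(s_\sigma,\cdot)=\sigma$, $R_\lambda=\lambda\phi$ and
$R^E=\phi$, so that $m=\Rmax=1$. Then
\[
Q_\lambda(s_0,\sigma)=\frac{\sigma\lambda+\gamma\log2}{1-\gamma},
\qquad
\nu^{\pi_\lambda}=\frac1{1-\gamma}\tanh\frac{\lambda}{1-\gamma}.
\]
The derivative of $\nu^{\pi_\lambda}$ at $0$ is $(1-\gamma)^{-2}=L$. So the
second constant cannot be lowered, and hence neither can the first.

\paragraph{The condition $\kappa\le1$ cannot be deleted from case (b).}
Take one state, $\gamma=\frac12$, and eight actions whose features $\phi$ are
$1,-1,0,\dots,0$. Let $R^E=-\abs\phi$ and $R_\lambda=m\lambda\phi$, with
$m=2^{-23}$ and $z=2/m=2^{24}$. Demonstrations contain only actions with
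$\phi=0$, and $\nu^{\pi^E}=0$. Since $\pi_\lambda\propto e^{m\lambda\phi}$,
\[
\nu^{\pi_0}=-\frac12,\qquad
\nu^{\pi_{\pm z}}=-\frac{2\cosh2}{3+\cosh2}<-1 .
\]
Thus $\lambda^*=0$ is a valid target for $\epsilon=1$. At $\lambda_t=\pm z$,
every demonstration gives the gradient $\pm G$, where $G=m\sinh2/(3+\cosh2)$.
Choose $\lambda_1=z$ and $\eta_t=\eta=2z/G$. Then $\lambda_{t+1}=-\lambda_t$ for
all $t$, so the objective is never met.

Yet Eq.~\eqref{eq:rich} holds with $\beta_t=1/\eta$ and
$\delta_t=-\lambda_t/\eta$. Indeed $\beta=1$ and $\epsilon'=2^{13}$, so the
value prescribed in case (b) is $\Delta_{\max}=2^{24}/\eta=\abs{\delta_t}$. All
hypotheses of case (b) other than $\kappa\le1$ are therefore satisfied.

\end{document}
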